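# Reconstructing Graphs without Near-Twins from Random Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *trace* of an unknown $n$-node graph is the unlabeled subgraph induced by keeping each node independently with a constant probability $p$. McGregor and Sengupta showed that $O(\log n)$ traces determine a random graph, whereas some 2-regular graphs need $\exp(\Omega(n))$. We ask how many traces are needed if we know only that no two nodes are close to being twins. Call a graph *$D$-separated*, for $D\ge2$, if for any two nodes at least $D$ others are adjacent to exactly one of them. We prove the following.

- Every $D$-separated graph can be reconstructed with $\exp(O(\frac nD\log D\log n))$ traces and time. For connected graphs of maximum degree $\Delta$, the factor $\log n$ improves to $\log\Delta$. For every $D$ up to a small constant times $n$, $\exp(\Omega(\frac nD\log^2D))$ traces are necessary, even for connected graphs of maximum degree $O(D)$. The exponents match up to constants when $D=n^{\Omega(1)}$, and for connected graphs with $\Delta=\mathrm{poly}(D)$. In particular, for $D=\delta n$ with $\delta$ a small constant, the sample complexity is $n^{\Theta(\log n)}$.
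- When $D=\Omega(n)$, the superpolynomial cost is due to only $\Theta(\log^2n)$ nodes. With $n^2$ traces we can recover all but $O(\log^2n)$ nodes. For infinitely many $n$, reducing this error by more than a constant factor takes $n^{\Omega(\log n)}$ traces, even at the largest possible separation $(1/2-o(1))n$.

**Keywords and phrases** graph reconstruction, sample complexity, locating sets, population recovery

## 1 Introduction

We work in the *unordered model* of McGregor and Sengupta [12]. A trace of a graph $G$ on $n$ nodes is the isomorphism class of $G[R]$, where $R$ contains each node independently with probability $p$. The goal is to recover $G$ up to isomorphism from as few independent traces as possible. Throughout, $n$ and $p$ are known and $p\in(0,1)$ is a constant, taken to be rational when we discuss running time. Asymptotic notation may hide a dependence on $p$.

The two extremes of this problem are understood. For almost all graphs, $O(\log n)$ traces suffice [12, 13]. Telling one long cycle from two cycles of half the length takes $\exp(\Omega(n))$ traces [12], which is essentially the cost of waiting for a trace with no deletions.

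The argument for random graphs in [12] draws on two features. The absence of large symmetries allows two traces to be aligned. Distinct *signatures*, meaning distinct neighborhoods within a small reference set, then give every node a name. We ask what remains if we keep only the second feature.

▶ **Definition 1 (Separated Graphs).** *A node $w\notin\{u,v\}$ separates $u$ and $v$ if it is adjacent to exactly one of them. A graph is $D$-separated if every two distinct nodes are separated by at least $D$ nodes.*

Averaging over pairs shows that $D\le(n-1)/2$. Long cycles are 2-separated and random graphs are $(1/2-o(1))n$-separated, so $D$ runs from one extreme to the other. Many highly symmetric graphs are well separated. Primitive strongly regular graphs are $\Omega(\sqrt n)$-separated [1, 2], and graphs with minimum degree $d$ and no 4-cycle are $(2d-4)$-separated. In a symmetric graph there is no unique way to align two traces. We know of no earlier bound for general separated graphs that improves on the trivial $\exp(O(n))$.

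**Signatures and $k$-Decks.** Babai [1, 2] observed that $O(\frac nD\log n)$ random nodes give all other nodes distinct signatures. Farhadian [9] showed that if such a set induces an asymmetric subgraph occurring *only once* in $G$, then its two-node extensions determine $G$. It follows that a random graph is determined by its $k$-deck, the multiset of its $k$-node induced subgraphs, for $k=3\log_2n$. Demidovich, Panichkin, and Zhukovskii [7] improved this to $2\log_2n+11$. We also use two-node extensions, but our reference subgraph may have superpolynomially many copies, and some copies may fail to give distinct signatures. In a different direction, Gandikota, Grootveld, and Yang [11] recover the degree sequence of an arbitrary graph from $\exp(\tilde O(n^{1/3}))$ traces.

**Population Recovery.** Each copy of the reference subgraph names the nodes differently, so a trace presents a mixture of partly erased labeled graphs. This resembles *lossy population recovery* [8], in which a distribution on strings is learned from samples with erased coordinates. Moitra and Saks [14] solved that problem using complex analysis; see also [6, 15]. We borrow their plan of reducing the problem to counting the members that have no mismatch. For strings, mismatches survive independently. Here a mismatch is a *pair* of nodes, and overlapping pairs are dependent. Lemma 7 deals with this dependence.

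### 1.1 Our Results

1. **Exact Reconstruction:** Let $D\ge2$. We reconstruct every $D$-separated graph with $\exp(O(\frac nD\log D\log n))$ traces and time. For connected graphs of maximum degree at most $\Delta$, the bound is $\exp(O(\frac nD\log D\log\Delta))$ (Theorem 6). For $D\le c_0n$, where $c_0>0$ is an absolute constant, we prove a lower bound using connected graphs of maximum degree $O(D)$ (Theorem 12). In this range the sample complexity is therefore
$$\exp\Big(\Theta\Big(\frac nD\log^2D\Big)\Big)$$
for all $D$-separated graphs when $D\ge n^{\varepsilon}$, and for connected ones of degree $\mathrm{poly}(D)$ at every $D$ (Corollary 13). The lower bound $n^{\Omega(\log n)}$ persists, for infinitely many $n$, at separation $(1/2-o(1))n$. So a graph can be as well separated as a random graph and still need superpolynomially many traces.

2. **Approximate Reconstruction:** With $n^2$ traces and no bound on running time, any $D$-separated graph can be recovered up to $O(\frac nD\log^2n)$ nodes (Theorem 14). For $D=\Omega(n)$ this error is optimal up to a constant factor for infinitely many $n$, even given $n^{c\log n}$ traces for a small constant $c>0$ (Theorem 15).

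## 2 Reconstruction of Separated Graphs

The algorithm has three parts:

1. Find a small graph $F$ such that *some* copy of $F$ in $G$ gives all remaining nodes distinct signatures.
2. For any list of forbidden two-node extensions, count exactly the copies of $F$ that have none of them.
3. Lengthen the list for as long as the count stays positive, and read $G$ off the extensions left over.

No step aligns two traces. We write $\Gamma(v)$ for the neighborhood of $v$.

### 2.1 Small Locating Sets

▶ **Definition 2 (Locating Sets).** *A set $A$ of nodes is locating if the sets $\Gamma(v)\cap A$, for $v\notin A$, are pairwise distinct.*

Supersets of locating sets are locating. To get the right exponent for small $D$, we need $\log D$ in place of Babai's $\log n$. Foucaud and Perarnau [10] proved a bound of this form for graphs of girth at least five.

▶ **Lemma 3.** *Let $D\ge2$ and $b=\min\{n,\lceil30n\ln D/D\rceil\}$. Every $D$-separated graph $G$ has a locating set $A$ of size $b$. If $G$ is connected, we may take $G[A]$ connected.*

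**Proof.** We first find a locating set of size at most $9n\ln D/D$. Put $\rho=4\ln D/D$. If $\rho\ge1$, the whole node set will do, so assume $\rho<1$.

Start with the trivial partition of the nodes. While there are a class $P$ and a node $w$ for which $P\cap\Gamma(w)$ and $P\setminus\Gamma(w)$ both have at least $D$ elements, split $P$ into these two sets and put $w$ in $A$. Every class has at least $D$ elements, so there are at most $n/D$ classes and splits.

At the end, each node $w$ cuts each class into two sides, one of which has fewer than $D$ elements. Designate one such side as the *small side*. Let $S_v$ be the set of nodes $w$ that have $v$ on their small side. Any node separating two members $u,v$ of a class lies in $S_u\cup S_v$. So each class has at most one member $v$ with $|S_v|<D/2$. Put these members in $A$.

Next, add to $A$ a random set $A'$ containing each node independently with probability $\rho$. Consider $v$ with $|S_v|\ge D/2$, and fix $S'_v\subseteq S_v$ of size $\lceil D/2\rceil$. Call $v$ *unresolved* if $\Gamma(u)\cap A'=\Gamma(v)\cap A'$ for another member $u$ of its class.

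The set $A'$ misses $S'_v$ with probability at most $D^{-2}$. If it meets $S'_v$, then any such $u$ lies on the small side of a node of $S'_v$. There are at most $D^2$ such candidates $u$, and each agrees with $v$ on $A'$ with probability at most $(1-\rho)^D\le D^{-4}$. Hence $v$ is unresolved with probability at most $2D^{-2}$. Adding all unresolved nodes makes $A$ locating, and
$$\mathbb E|A|\le 2n/D+\rho n+2n/D^2\le9n\ln D/D.$$

Now suppose $G$ is connected. At most one node outside $A$ has no neighbor in $A$, and adding it makes $A$ dominating. While $G[A]$ is disconnected, two of its components are at distance at most three, and adding at most two nodes merges them. The final size is at most $3(9n\ln D/D+1)\le30n\ln D/D$. In both cases we pad $A$ to size $b$, preserving connectivity if required. ◀

### 2.2 Reconstruction by Forbidding Types

Let $F$ be a graph on $[b]$. An *embedding* of $F$ in a graph $X$ is an isomorphism $\varphi$ from $F$ to an induced subgraph of $X$. The *signature* of a node $v$ outside the image is $\{i\in[b]:\varphi(i)\in\Gamma(v)\}$.

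▶ **Definition 4 (Types).** *The type of a pair of nodes outside the image of $\varphi$ consists of the multiset of their two signatures and a bit saying whether they are adjacent. The embedding $\varphi$ avoids a set $\mathcal B$ of types if no pair has a type in $\mathcal B$. Let $\mathrm{av}_X(F,\mathcal B)$ be the number of embeddings of $F$ in $X$ that avoid $\mathcal B$.*

There are at most $2\cdot4^b$ types. The next theorem is the main technical step, and we prove it in Section 2.3.

▶ **Theorem 5.** *Suppose we are given $F$, $\mathcal B$, and a bound $M\ge1$ on the number of embeddings of $F$ in $G$. Then we can compute $\mathrm{av}_G(F,\mathcal B)$ exactly, with probability at least $1-\xi$, from $(2^bM)^{O(1)}\log(2/\xi)$ traces. Apart from listing the embeddings of $F$ in each trace, the running time is polynomial in $n$ and this number of traces.*

▶ **Theorem 6.** *Let $G$ be $D$-separated for a known $D\ge2$. With probability at least $1-1/n$, we can reconstruct $G$ using*

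1. *$\exp(O(\frac nD\log D\log n))$ traces and time;*
2. *$\exp(O(\frac nD\log D\log\Delta))$ traces and time, if $G$ is known to be connected with maximum degree at most $\Delta$.*

**Proof.** Take $b$ and $A$ from Lemma 3. If $b\ge n-1$, we can afford to wait for a trace with $n$ nodes. So assume $b\le n-2$.

Draw $\lceil p^{-b}\ln(2n)\rceil$ traces and list their $b$-node induced subgraphs, numbering the nodes of each arbitrarily. In case 2, keep only the connected ones. With probability at least $1-1/(2n)$, the list contains a copy of $G[A]$.

Each listed graph has at most $M$ embeddings in $G$, where $M=n^b$ in case 1. In case 2, following a spanning tree gives $M=n\Delta^{b-1}$. In both cases its embeddings in a trace can be listed in time $M\cdot\mathrm{poly}(n)$. We use Theorem 5 with fresh traces for each count below, choosing $\xi$ so that all counts are correct with probability at least $1-1/(2n)$.

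Let $\mathcal B_0$ consist of the types whose two signatures are equal. An embedding avoids $\mathcal B_0$ exactly when its image is locating. So we can find a listed $F$ with $\mathrm{av}_G(F,\mathcal B_0)>0$. Set $\mathcal B=\mathcal B_0$. Go through the remaining types $\tau$ once, adding $\tau$ to $\mathcal B$ whenever $\mathrm{av}_G(F,\mathcal B\cup\{\tau\})>0$.

Some embedding $\varphi$ avoids the final set $\mathcal B$, and hence all earlier ones. Every type $\tau\notin\mathcal B$ occurs under $\varphi$, since otherwise $\tau$ would have been added. Thus we know exactly which types occur under $\varphi$. The signatures under $\varphi$ are distinct and $n-b\ge2$. So these types specify the nodes outside the image, their edges to the image, and the edges among them. Together with $F$, this is $G$.

The total cost is $\big(\binom nb2^bMn\big)^{O(1)}$. We have $\log\binom nb=O(b\log D)$ and $D\le2\Delta$. Also $\log n=O(b)$, because $n-b\le2^b$. Both bounds follow. ◀

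### 2.3 Counting Embeddings: Proof of Theorem 5

For a graph $J$, define the polynomial
$$g_J(t)=\sum_{I\text{ independent in }J}t^{|I|}(1-t)^{|V(J)|-|I|}.$$
For $t\in[0,1]$, this is the probability that a trace of $J$ with retention probability $t$ has no edges. In particular, $g_J(1)$ is 1 if $J$ is edgeless and 0 otherwise.

For an embedding $\varphi$ of $F$ in $G$, let $J_\varphi$ be the graph on the nodes outside the image whose edges are the pairs with types in $\mathcal B$. Put $f=\sum_\varphi g_{J_\varphi}$. If $X$ is a trace of $G$ with retention probability $t$, then
$$\mathbb E[\mathrm{av}_X(F,\mathcal B)]=t^bf(t),\qquad\text{while}\qquad\mathrm{av}_G(F,\mathcal B)=f(1).\tag{1}$$

By deleting further nodes we can simulate any $t\le p$. The task is therefore to extrapolate $f$ to $t=1$. We can do this stably because every $g_J$ is bounded on the same complex region,
$$U=\{t\in\mathbb C:\ |1-t|^2+2|t|\,|1-t|<1\}.$$
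This set is open. It contains $(0,1]$, where the left side of the inequality equals $1-t^2$.

▶ **Lemma 7.** *For every graph $J$ and every $t\in U$, we have $|g_J(t)|\le1$.*

**Proof.** Take a maximal matching, with $\nu$ edges covering a set $C$. The set $W=V(J)\setminus C$ is independent. Fix the part $I\subseteq C$ of an independent set and sum over its part in $W$. Each node of $W$ with a neighbor in $I$ contributes a factor $1-t$, which has modulus less than 1. Each other node of $W$ contributes $t+(1-t)=1$. Hence
$$|g_J(t)|\le\sum_{I\subseteq C\text{ independent}}|t|^{|I|}|1-t|^{|C|-|I|}\le\big(|1-t|^2+2|t|\,|1-t|\big)^\nu\le1.$$
The middle step uses only that $I$ contains at most one end of each matching edge. ◀

The extrapolation itself is standard. We use a change of variable from Barvinok's interpolation method [3].

▶ **Lemma 8.** *There are constants $K>1>\theta>0$, depending only on $p$, with the following property. For each $L\ge1$ we can compute, in time $\mathrm{poly}(L)$, rationals $t_0,\dots,t_L\in[p/2,p]$ and $\lambda_0,\dots,\lambda_L$ with $\sum_j|\lambda_j|\le K^L$ such that*
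$$\Big|g(1)-\sum_j\lambda_jg(t_j)\Big|\le K\theta^L$$
*for every polynomial $g$ bounded in modulus by 1 on $U$.*

**Proof.** Fix a rational $t^*\in(p/2,p)$. For $0<\alpha<1$, let $\omega(z)=\ln(1-\alpha z)/\ln(1-\alpha)$. When $|z|\le1$ we have $1-\alpha\le|1-\alpha z|\le2$ and $|\arg(1-\alpha z)|\le\pi/2$. So as $\alpha\to1$, the image of the closed unit disc under $\omega$ lies in an arbitrarily small neighborhood of $[0,1]$. Fix a rational $\alpha$ for which $t^*+(1-t^*)\omega$ maps this disc into $U$.

Replace both logarithms by their power series, truncated at the same large degree. This gives a rational polynomial $\psi$ with $\psi(0)=t^*$ and $\psi(1)=1$ that maps the closed unit disc into $U$. For a small rational $\eta\in(0,1)$, it also maps $\{|z|\le1+2\eta\}$ into $U$ and $[0,\eta]$ into $[p/2,p]$. Set
$$z_j=\frac{j\eta}L,\qquad t_j=\psi(z_j),\qquad\lambda_j=\prod_{i\ne j}\frac{1-z_i}{z_j-z_i}.$$
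Then $|\lambda_j|\le(L/\eta)^L/(j!\,(L-j)!)$, so $\sum_j|\lambda_j|\le(2e/\eta)^L$. By the residue theorem,
$$g(1)-\sum_j\lambda_jg(t_j)=\frac1{2\pi i}\oint_{|z|=1+2\eta}\frac{g(\psi(z))}{z-1}\prod_{j=0}^L\frac{1-z_j}{z-z_j}\,dz.$$
The right side has modulus at most $\frac{1+2\eta}{2\eta}(1+\eta)^{-L-1}$. ◀

To prove Theorem 5, choose $L=O(\log 2M)$ with $MK\theta^L\le1/5$. By Lemmas 7 and 8, $\sum_j\lambda_jf(t_j)$ is within $1/5$ of the integer $f(1)$.

The random variable in (1) lies in $[0,M]$. By Hoeffding's inequality, for each $j$,
$$O\big(M^2(2/p)^{2b}K^{2L}\log(4L/\xi)\big)$$
traces estimate $f(t_j)$ to within $K^{-L}/5$, with failure probability at most $\xi/(L+1)$. The resulting estimate of $f(1)$ has error at most $2/5$, and we round it. ◀

## 3 Lower Bounds for Separated Graphs

We hide a parity that becomes invisible when any one of $k$ special nodes is deleted. This idea underlies the construction of Cai, Fürer, and Immerman [5], and the cycles of [12] can be viewed in the same way. In those graphs, bits are flipped by exchanging near-twins, which we cannot allow. We use the symmetries of a symplectic form instead. A block of $N$ nodes will be about $N/2$-separated and still carry $\Omega(\log^2N)$ bits that can be flipped independently.

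### 3.1 The Construction

Let $r$ be a sufficiently large integer; in this section $o(1)$ refers to $r\to\infty$. Put $Y=\mathbb F_2^{2r}$, $Q=|Y|$, and $N=Q^2=16^r$. In terms of the standard basis, define
$$a^-=e_1,\qquad x^-=e_{r+1},\qquad a^+=e_1+\dots+e_r,\qquad x^+=e_{r+1}+\dots+e_{2r}.$$

The graph consists of $m\ge1$ blocks. Block $s$ contains:

- $N$ *core nodes* $(s,x,y)$ with $x,y\in Y$. Those with a given $x$ form the *fiber* $(s,x)$.
- $3r^2$ numbered *markers*.
- At most $3N$ numbered *fillers*, which serve only to adjust the number of nodes.

Each marker and filler has a *tag*, a subset of $Y$, and all blocks use the same tags. We choose the tags independently at random. The tag of marker $i$ contains each $x$ independently with probability $1/2-iQ^{-1/4}$. For a filler the probability is $1/2$. By Hoeffding's inequality and a union bound over $Q^{O(1)}$ events, we can fix tags with the following properties.

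- **(T1)** The size of each tag is within $Q^{2/3}$ of its expectation.
- **(T2)** Each tag differs in at least $(1/2-o(1))Q$ elements from every other tag, and from every set $\{x:x\cdot y=0\}$ with $y\in Y$.
- **(T3)** For all $x\ne x'$, among the tags of the first $r^2$ markers, at least $r^2/5$ contain both $x$ and $x'$, and at least $r^2/5$ contain exactly one.

A set $Z$ of markers, all numbered above $r^2$, will be called *readers*. Each reader $z$ has an *address* $(a_z,x_z)\in Y\times Y$. We choose the readers and addresses later. For $\beta\in\mathbb F_2^Z$, the graph $G_\beta$ has the following edges and no others.

- **(E1)** $(s,x,y)$ is joined to $(s,x',y')$ if $x\ne x'$ and $x\cdot y'+x'\cdot y=0$.
- **(E2)** For $s<m$, $(s,x^+,y)$ is joined to $(s+1,x^-,y')$ if $a^+\cdot y=a^-\cdot y'$.
- **(E3)** A marker or filler of block $s$ is joined to $(s,x,y)$ if $x$ is in its tag. The one exception is a reader $z$ on the fiber $(s,x_z)$: it is joined to $(s,x_z,y)$ exactly when $a_z\cdot y=\beta_z$.

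▶ **Lemma 9.** *The graph $G_\beta$ is connected and $(1/2-o(1))N$-separated, and has maximum degree at most $5N$.*

**Proof.** Identify the core of block $s$ with $Y\times Y$. Up to $O(Q)$ elements, the neighborhood of a node in this core is:

- the kernel of the linear form $(x',y')\mapsto x\cdot y'+x'\cdot y$, for the node $(s,x,y)$;
- $T\times Y$, for a marker or filler of block $s$ with tag $T$;
- empty, for a node of another block.

Kernels of distinct forms differ in $N/2$ elements. A kernel with $x\ne0$ contains half of each fiber, so it differs from any $T\times Y$ in $N/2$ elements. Property (T2) handles a tag against a kernel with $x=0$, and a tag against another tag. By (T1), all sets of the first two kinds have size at least $(1/2-o(1))N$, which handles nodes in different blocks. This proves the separation.

The node $(s,0,0)$ is adjacent to every $(s,x,y)$ with $x\ne0$, and every node of block $s$ has a neighbor of this form. So each block is connected, and (E2) joins consecutive blocks. All degrees are at most $N+Q+3r^2+3N\le5N$. ◀

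### 3.2 Shifts and Isomorphisms

A *shift* is a sequence $(M_1,\dots,M_m)$ of symmetric $2r\times2r$ matrices over $\mathbb F_2$ such that
$$a^+\cdot M_sx^+=a^-\cdot M_{s+1}x^-\qquad\text{for all }s<m.\tag{2}$$
Its *codeword* $\gamma\in\mathbb F_2^Z$ is given by $\gamma_z=a_z\cdot M_sx_z$, where $s$ is the block of $z$. The codewords form a linear space $\mathcal C$.

▶ **Lemma 10.** *The variational distance between a trace of $G_0$ and a trace of $G_\beta$ is at most the probability that no codeword agrees with $\beta$ on all retained readers.*

**Proof.** Given a shift with codeword $\gamma$, map $(s,x,y)$ to $(s,x,y+M_sx)$ and fix all other nodes. This preserves (E1) because $M_s$ is symmetric, and it preserves (E2) by (2). By (E3), it is an isomorphism from $G_0$ to $G_\gamma$.

Condition on the set of retained readers, and suppose $\gamma$ agrees with $\beta$ on this set. Then $G_\beta$ and $G_\gamma$ differ only at deleted nodes. The isomorphism fixes all readers, and all other nodes are retained independently with the same probability. So the conditional trace distributions of $G_0$ and $G_\beta$ coincide. ◀

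Conversely, shifts account for all isomorphisms, even after a few deletions.

▶ **Lemma 11.** *If $G_0-S\cong G_\beta-S'$ with $|S|=|S'|\le r^2/10$, then some codeword agrees with $\beta$ on $Z\setminus S$.*

**Proof.** Let $h$ be the isomorphism. We first show that it respects blocks and fibers.

By (T1), in either graph a surviving marker numbered $i$ has degree within $2Q^{5/3}$ of $N/2-iQ^{7/4}$. Every other surviving node has degree at least $N/2-2Q^{5/3}$. So $h$ and $h^{-1}$ send markers to markers with the same number.

By (T3), the surviving core nodes are exactly the nodes adjacent to a surviving marker. Two of them lie in the same block exactly when they have a common marker neighbor. Hence there is a permutation $\pi$ such that $h$ sends the core nodes and markers of block $s$ into block $\pi(s)$.

Suppose $h$ sends a node of fiber $(s,x)$ to fiber $(\pi(s),x')$. Then no surviving marker among the first $r^2$ of block $s$ has a tag containing exactly one of $x,x'$. By (T3), $x'=x$. For each $s<m$, some edge from fiber $(s,x^+)$ to fiber $(s+1,x^-)$ survives. Since $x^+\ne x^-$, this forces $\pi(s+1)=\pi(s)+1$. So $\pi$ is the identity, and $h$ fixes every surviving marker.

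Now fix $s$ and write $h(s,x,y)=(s,x,y+u(x,y))$. By (E1),
$$x'\cdot u(x,y)=x\cdot u(x',y')$$
for all surviving nodes with $x\ne x'$. Every fiber has a surviving node, and the vectors $x'\ne x$ span $Y$. Hence $u(x,y)=u(x)$ does not depend on $y$, and $x'\cdot u(x)=x\cdot u(x')$ for all $x,x'$. Taking $x'=e_j$ shows that each coordinate of $u(x)$ is linear in $x$. So $u(x)=M_sx$ with $M_s$ symmetric.

Finally, (E2) gives (2), and (E3) gives $\beta_z=a_z\cdot M_sx_z$ for each surviving reader $z$ of block $s$. ◀

### 3.3 Hiding a Parity

▶ **Theorem 12.** *There are absolute constants $c_0,c_1,C_0>0$ such that the following holds for $2\le D\le c_0n$. There are two non-isomorphic, connected, $D$-separated graphs on $n$ nodes, of maximum degree at most $C_0D$, such that distinguishing them with probability $2/3$ requires at least*
$$\tfrac13\,(1/p)^{c_1(n/D)\log^2D}$$
*traces. For infinitely many $n$, there is also a non-isomorphic pair of $(1/2-o(1))n$-separated graphs that requires $n^{\Omega(\log n)}$ traces.*

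**Proof.** In block $s$, create a reader with address $(e_i,e_{r+j})$ for each $(i,j)\in[r]^2$, omitting $(1,1)$ if $s>1$. In block $m$, create one last reader with address $(a^+,x^+)$. There are $k=m(r^2-1)+2$ readers.

We claim that $\mathcal C$ consists of the vectors of even weight. Let $B_s$ be the upper right $r\times r$ corner of $M_s$. Symmetry places no restriction on it. Let $\sigma_s$ be the sum of its entries. Condition (2) says that the $(1,1)$ entry of $B_{s+1}$ equals $\sigma_s$. Each of the remaining entries of $B_1,\dots,B_m$ is free and is read by exactly one of the first $k-1$ readers. By induction, $\sigma_s$ is the sum of the free entries of $B_1,\dots,B_s$. The last reader reads $\sigma_m$, which proves the claim.

Take $\beta$ of odd weight. Lemma 11 with $S=\emptyset$ gives $G_0\not\cong G_\beta$. On any proper subset of $Z$, some codeword agrees with $\beta$. By Lemma 10, the trace distributions are within variational distance $p^k$. Distinguishing them with probability $2/3$ therefore takes at least $p^{-k}/3$ traces.

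It remains to choose the parameters. Let $r_0$ be a constant such that the construction is valid and $N/3$-separated for all $r\ge r_0$. Take the least $r\ge r_0$ with $16^r\ge3D$. Then $N=\Theta(D)$ and $r=\Theta(\log D)$. If $c_0$ is small enough, $m=\lfloor n/(2N)\rfloor$ is at least 1. We need $n-m(N+3r^2)$ fillers, and this number lies between 0 and $3mN$. So the graphs can be built on exactly $n$ nodes, with $k=\Omega(\frac nD\log^2D)$. Lemma 9 gives the other properties.

For the last statement, take $m=1$ and no fillers, so that $n=16^r+3r^2$. ◀

Theorems 6 and 12 together give the following.

▶ **Corollary 13.** *Fix $p$, $\varepsilon>0$, and $\kappa\ge1$, and let $2\le D\le c_0n$. The sample complexity of reconstruction is $\exp(\Theta(\frac nD\log^2D))$ for each of these classes:*

1. *all $D$-separated graphs, provided $D\ge n^\varepsilon$;*
2. *connected $D$-separated graphs of maximum degree at most $(C_0D)^\kappa$.*

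## 4 Approximate Reconstruction of Separated Graphs

For graphs $G$ and $H$ on $n$ nodes, let $\mathrm{dist}(G,H)$ be the least $j$ such that deleting $j$ nodes from each leaves isomorphic graphs. This satisfies the triangle inequality. We first show that any graph consistent with polynomially many traces is close to $G$. The first step of the proof is the usual Occam's razor argument [4].

▶ **Theorem 14.** *Let $G$ be $D$-separated, and draw $n^2$ traces. With probability at least $1-2^{-n^2/2}$, every $n$-node graph $H$ that contains each trace as an induced subgraph satisfies $\mathrm{dist}(G,H)=O(\frac nD\log^2n)$.*

**Proof.** There are at most $2^{n^2/2}$ graphs $H$. By a union bound, it suffices to prove the conclusion for each $H$ that contains a random trace of $G$ with probability at least $1/2$. Fix such an $H$, and put $\rho=3\ln n/D$. We may assume that $n$ is large and $\rho\le p/2$, since otherwise the bound is trivial.

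Generate the retained set as $A\cup R'$, where $A$ is sampled at rate $\rho$ and $R'$ independently at the appropriate rate $q\ge p/2$. With probability $1-o(1)$, the set $A$ is locating and $|A|\le2\rho n$. So we can fix such an $A$ for which $G[A\cup R']$ embeds in $H$ with probability at least $1/3$. Some embedding $\varphi$ of $G[A]$ in $H$ then extends to $G[A\cup R']$ with probability at least $n^{-|A|}/3$.

Call a node of $G-A$ *missing* if its signature does not occur in $H$ under $\varphi$, and *ambiguous* if it occurs more than once. Let $\mu$ be the number of missing nodes. The signatures in $G$ are distinct and both graphs have $n$ nodes, so at most $\mu$ nodes are ambiguous.

Extend $\varphi$ to the nodes that are neither missing nor ambiguous by matching signatures. Let $J$ be the graph of pairs whose adjacency this injection fails to preserve. Take a maximal matching in $J$, with $\nu$ edges.

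If the embedding of $G[A]$ extends to $G[A\cup R']$, then $R'$ contains no missing node and no edge of the matching. Therefore
$$n^{-|A|}/3\le(1-q)^\mu(1-q^2)^\nu,$$
and $\mu+\nu=O(\rho n\log n)$. Delete the missing nodes, the ambiguous nodes, and the ends of the matching edges. This removes at most $2\mu+2\nu$ nodes, and the rest of $G$ embeds in $H$. ◀

For $D=\Omega(n)$ the error is $O(\log^2n)$. To show that this is optimal, we replace the single parity check by a code with $\Omega(r^2)$ checks. We need an estimate on dependencies among random rank-one matrices, a subject studied in [16], and we include the short calculation.

▶ **Theorem 15.** *For every $p\in(0,1)$ there is $c>0$ such that, for infinitely many $n$, there are $(1/2-o(1))n$-separated graphs $G,H$ on $n$ nodes with $\mathrm{dist}(G,H)\ge c\log^2n$ whose trace distributions have variational distance at most $n^{-c\log n}$.*

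**Proof.** Use one block and no fillers, so $n=16^r+3r^2$. Put $\eta=(1-p)/4$ and create $k=\lfloor(1+\eta)r^2\rfloor$ readers. Choose each $a_z$ uniformly from the span of $e_1,\dots,e_r$ and each $x_z$ uniformly from the span of $e_{r+1},\dots,e_{2r}$, all independently. Regard both as vectors in $\mathbb F_2^r$. The codewords are then the vectors $(a_z\cdot Bx_z)_{z\in Z}$, where $B$ ranges over all $r\times r$ matrices.

Whatever the addresses, $|\mathcal C|\le2^{r^2}$. Comparing volumes of Hamming balls gives a vector $\beta$ at distance more than $c'r^2$ from $\mathcal C$, for some constant $c'=c'(\eta)\in(0,1/10]$. By Lemma 11, $\mathrm{dist}(G_0,G_\beta)>c'r^2$.

Call a nonempty set $W\subseteq Z$ a *relation* if $\sum_{z\in W}a_zx_z^{\mathsf T}=0$. If the retained readers contain no relation, their linear forms in $B$ are independent, and some codeword agrees with $\beta$ on them. By Lemma 10, it suffices to choose addresses for which a relation is retained with probability $e^{-\Omega(r^2)}$.

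For uniform $a$ and $x$ we have $\mathbb E(-1)^{a\cdot Bx}=2^{-\operatorname{rank}B}$. There are at most $4\cdot2^{j(r-j)}$ subspaces of dimension $j$, and so at most $4\cdot2^{j(2r-j)}$ matrices of rank $j$. For a fixed $W$ of size $w$, Fourier inversion gives
$$\Pr[W\text{ is a relation}]=2^{-r^2}\sum_B2^{-w\operatorname{rank}B}\le4\sum_{j=0}^r2^{-(r-j)^2-wj}.$$

If $w\le2r$, then $(r-j)^2+wj\ge wr-w^2/4\ge wr/2$. The expected number of relations of size at most $2r$ is thus at most
$$\sum_{w\ge1}4(r+1)\big(k2^{-r/2}\big)^w=o(1).$$

If $w>2r$, then $(r-j)^2+wj\ge r^2+j$, so $W$ is a relation with probability at most $8\cdot2^{-r^2}$. Since $pk\le(1-3\eta)r^2$, at most $(1-\eta)r^2$ readers are retained, except with probability $e^{-\Omega(r^2)}$. Over the choice of both the addresses and the trace, a relation of size more than $2r$ is therefore retained with probability at most $e^{-\Omega(r^2)}+8\cdot2^{-\eta r^2}$.

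By Markov's inequality, some choice of addresses has no relation of size at most $2r$ and retains a longer one with at most twice this probability. Since $r=\Theta(\log n)$, the theorem follows. ◀

By the triangle inequality, no output is at distance less than $\frac c2\log^2n$ from both graphs. Achieving this accuracy with probability $2/3$ therefore takes $n^{\Omega(\log n)}$ traces.

## 5 Conclusion and Open Problems

Distinct signatures are enough for reconstruction, with no assumption about symmetry. At separation $\delta n$, for a small constant $\delta$, the cost is $n^{\Theta(\log n)}$ in both traces and time. More generally, we determined the exponent to be $\Theta(\frac nD\log^2D)$ when $n^\varepsilon\le D\le c_0n$, and for connected graphs of degree $\mathrm{poly}(D)$ when $2\le D\le c_0n$.

**Some Open Questions.** For $D=n^{o(1)}$ and unrestricted degrees, our two exponents differ by a factor of up to $\log n/\log D$. The loss comes from bounding the number of embeddings of a locating set by $n^b$, and it would be interesting to know whether the lower bound is always the truth. We have also not determined the dependence on $p$: the lower bound has the form $p^{-k}$, while the constants in Lemma 8 grow quickly as $p\to0$. Finally, Theorem 14 uses $n^2$ traces. For $D=\Omega(n)$, do $O(\log n)$ traces, the number that suffices for a random graph, already recover all but $O(\log^2n)$ nodes?

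## References

1. L. Babai. On the complexity of canonical labeling of strongly regular graphs. *SIAM Journal on Computing*, 9(1):212–216, 1980.
2. L. Babai. On the order of uniprimitive permutation groups. *Annals of Mathematics*, 113(3):553–568, 1981.
3. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.
5. J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.
6. A. De, R. O'Donnell, and R. A. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.
7. Y. Demidovich, Y. Panichkin, and M. Zhukovskii. Reconstruction of graph colourings. arXiv:2308.01671, 2023.
8. Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.
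9. A. Farhadian. Almost every $n$-vertex graph is determined by its $3\log_2n$-vertex subgraphs. arXiv:1805.05387, 2018.
10. F. Foucaud and G. Perarnau. Bounds for identifying codes in terms of degree parameters. *Electronic Journal of Combinatorics*, 19(1):P32, 2012.
11. V. Gandikota, A. Grootveld, and H. Yang. Degree sequence reconstruction from subgraph traces. arXiv:2609.09397, 2026.
12. A. McGregor and R. Sengupta. Graph reconstruction from random subgraphs. In *ICALP*, pages 96:1–96:18, 2022.
13. A. McGregor and R. Sengupta. Graph reconstruction from noisy random subgraphs. arXiv:2405.04261, 2024.
14. A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.
15. Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.
16. H. Randriambololona. Linear independence of rank 1 matrices and the dimension of $*$-products of codes. In *ISIT*, 2015.
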